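# A phase rule for the recall of patterns with internal structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Hopfield networks whose patterns consist of independent Gaussian features on single spins, pairs, triplets, and so on, rewarded by quadratic and quartic terms with nonnegative couplings. Features are called weakly bound if their quartic couplings form a positive definite matrix. We prove that, at any positive temperature, a state with $r$ steps of replica symmetry breaking recalls at most $2r+1$ weakly bound features of a pattern. This holds for spherical and Ising spins, at any load, and for every free energy well that depends on the pattern in a Lipschitz way. The bound is attained for every $r$. For spherical spins we also derive the exact free energy of recall. For pair structure we classify the possible overlap distributions, and we show that a pattern and its weakly bound structure can be recalled together in a phase with continuous replica symmetry breaking, but never in a replica symmetric one.

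## 1 Introduction

In the Hopfield model [1] a memory is a free energy well in which the spins overlap with one stored pattern. Amit, Gutfreund and Sompolinsky [2] described these wells by a replica symmetric theory. Replica symmetry breaking (RSB) changes their estimate of the capacity very little [3], and it is usually regarded as a side effect of interference between memories. The free energy has recently been determined rigorously [4,5].

For spherical spins, Bollé et al. [6] obtained recall by adding a quartic term. Nieuwenhuizen [7] then gave every pattern an internal structure, a random matrix that rewards pair correlations. A memory now has two order parameters, the overlap $m$ and the correlation $c$, with quartic energy $-\frac14u_4m^4-\frac14v_4c^4-\frac12w_4m^2c^2$. His replica calculation yields a spin glass with continuous RSB, and a replica symmetric "glass" in which $m$ and $c$ are both nonzero. He leaves open the full phase diagram, the dynamics, and structures of higher order.

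### 1.1 Recall of several features

We show that in such networks RSB is necessary for recall, and that its depth limits how much can be recalled. Throughout, the features are Gaussian, the couplings are nonnegative and $T>0$.

The main result is a phase rule (Theorem 1). An overlap distribution with $r$ steps has $2r+1$ free parameters, and **a state with such a distribution recalls at most $2r+1$ weakly bound features**. The rule applies to the recall states defined in section 2.2, whatever the spins and the load. Its proof uses no formula for the free energy. For every $r$ there is a spherical network at positive load whose equilibrium states attain the bound (Theorem 6).

For the model of [7], weak binding means $w_4^2<u_4v_4$. In this range the glass with both $m$ and $c$ nonzero does not exist, which corrects a conclusion of [7]. Joint recall does occur for suitable parameters in this range, in a phase with continuous RSB (Theorem 7). Langevin dynamics cannot equilibrate in it in a bounded number of steps (Corollary 2). On the other hand, we confirm the free energy functional of [7] and extend it to all orders (Theorem 4). For pair structure we prove that the Parisi distribution lives on an interval and at most one further point (Theorem 5).

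Two substantial results are imported. One is Talagrand's positivity principle, in the form given by Panchenko [8]. The other, needed only from section 4 on, is the Crisanti–Sommers formula for non-convex multi-species models [9,10]. The reduction of a Hopfield network to a spin glass with a hidden layer of variable radius is also used in [4].

That overlap moments are responses to Gaussian couplings is well known [11], and our counting of atoms is classical moment theory [12]. Upper bounds on the amount of RSB in spherical spin glasses were obtained in [13,14]. Models with many steps were constructed in [15,16], and Appendix B, like [16], adds terms of high degree inductively. The phase rule is a lower bound on the amount of RSB, and it follows from the stability of a memory alone.

### 1.2 Setup

Section 2 defines the model and section 3 proves the phase rule. Section 4 treats the free energy for spherical spins, and section 5 the resulting phases. Appendix A integrates out the hidden units. Appendix B constructs overlap distributions with a prescribed number of steps.

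## 2 The Hopfield model with structure of any order

### 2.1 The Hamiltonian

The spins obey $\sum_i\sigma_i^2=N$. Their a priori law $\nu_N$ is any probability measure on this sphere, possibly random but independent of the patterns. This includes spherical spins, Ising spins, and arbitrary further interactions.

Let $\mathcal K$ be a finite set of orders $k\ge1$. The feature of order $k$ of pattern $\mu$ is
$$
c_k^\mu(\sigma)=N^{-(k+1)/2}\sum_{i_1,\dots,i_k}\xi^\mu_{i_1\dots i_k}\sigma_{i_1}\cdots\sigma_{i_k},\qquad 1\le\mu\le p_k ,
$$
with independent standard Gaussian $\xi$'s. We take $p_k\geq1$ and put $c_k^\mu=0$ for $\mu>p_k$. The covariance of a feature is $R^k/N$, where $R=\sigma\cdot\sigma'/N$ is the overlap. The Hamiltonian is
$$
H=-N\sum_\mu V(c^\mu),\qquad V(c)=\tfrac12\,g\cdot s+\tfrac14\,s\cdot Us,\qquad s_k=c_k^2 . \tag{2.1}
$$
Here $g_k>0$, and $U$ is symmetric with nonnegative entries. A set $A\subset\mathcal K$ is *weakly bound* if $(U_{kl})_{k,l\in A}$ is positive definite. The model of [7] has
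$$
\mathcal K=\{1,2\},\quad (c_1,c_2)=(m,c),\quad g=(u_2,v_2),\quad U=\begin{pmatrix}u_4&w_4\\ w_4&v_4\end{pmatrix}.
$$

If $p_k=O(N)$, the standard bound on the norm of a Gaussian tensor gives
$$
\sup_\sigma\sum_\mu|c^\mu(\sigma)|^2\le C, \tag{2.2}
$$
except with exponentially small probability.

### 2.2 Recall states

Let $\mathbb G$ be the Gibbs measure at $\beta=1/T$. A *well* is given by a function $\rho$ of the spins and the disorder that has Lipschitz constant $O(N^{-1/2})$ in the entries of pattern 1, uniformly in its other arguments. We require that, for some $C,\gamma>0$ and with probability tending to one,
$$
\mathbb G(\rho\le1)\ge e^{-CN},\qquad \mathbb G(1<\rho<2)\le e^{-\gamma N}\,\mathbb G(\rho\le1). \tag{2.3}
$$
The well may thus be metastable, and it is surrounded by an extensive barrier. For example, $\rho$ may be a multiple of $|c^1(\sigma)-c^*|$. It may also be a multiple of $|\sigma-y|/\sqrt N$, where the cue $y$ is a Lipschitz function of the patterns.

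Write $\langle\cdot\rangle$ for $\mathbb G$ conditioned on $\rho\le1$. We call this a *recall state with value $c^*$* if $c^1\to c^*$ in probability under $\mathbb E\langle\cdot\rangle$. It *recalls* the features with $c_k^*\neq0$.

The state has *$r$ steps* if the law of $R$ under $\mathbb E\langle\cdot\rangle$ has a limit point carried by $r+1$ points of $[0,1]$. Replica symmetry is the case $r=0$.

## 3 The phase rule

### 3.1 Statement

Let $\mathcal M_A\subset\mathbb R^A$ be the set of vectors $(\int q^k\,dP)_{k\in A}$, where $P$ runs over the probability measures on $[0,1]$.

**Theorem 1.** *Let $\nu_N$ and the $p_k$ be arbitrary, and $T>0$. Suppose that a recall state with value $c^*$ recalls a weakly bound set $A$ of $d$ features. Then*
$$
\lim_{N\to\infty}\mathbb E\langle R^k\rangle=1-\frac{T}{(g+Us^*)_k},\qquad k\in A, \tag{3.1}
$$
*and this vector is an interior point of $\mathcal M_A$. If the state has $r$ steps, then*
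$$
d\le 2r+1,
$$
*and $d\le2r$ if one of the $r+1$ overlap values is zero.*

The idea is that replacing the quartic reward by its tangent in $s$ only deepens the well. The well then survives every small change of the quadratic couplings. These couplings pin the moments of $R$, so the $d$ moments must be free to move independently. A similar tilting of a touching plane underlies the Alexandrov maximum principle.

### 3.2 Proof

Absorb the patterns $\mu\ge2$ into a normalized a priori measure $\nu$, which is independent of pattern 1. Write
$$
c=c^1,\qquad b^*=\beta(g+Us^*),\qquad \phi^*(c)=\beta V(c)-\beta V(c^*).
$$
All estimates of weights below hold with probability tending to one. Since $V\ge0$, (2.3) gives
$$
\mathcal Z^*=\int_{\rho\le1}e^{N\phi^*}d\nu\ \ge\ e^{-C'N}.
$$

*Step 1: comparison energies.* Choose $\lambda$ so large that adding it to the diagonal entries of $U$ outside $A$ gives a positive definite matrix $\tilde U$. For $b$ near $b^*$ put
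$$
\phi_b(c)=\tfrac12\,b\cdot(s-s^*)-\frac{\beta\lambda}4\sum_{k\notin A}(s_k-s_k^*)^2 .
$$
Then $\partial_k\phi_b=b_kc_k$ for $k\in A$, and
$$
\phi_b-\phi^*=\tfrac12(b-b^*)\cdot(s-s^*)-\frac\beta4(s-s^*)\cdot\tilde U(s-s^*). \tag{3.2}
$$
Fix $\delta>0$ with $2\delta$ smaller than every nonzero $|c_k^*|$. In the ball $|c-c^*|\le2\delta$ one has $s=s^*$ only at $c^*$. Hence there are $\gamma'>0$ and an open neighborhood $\mathcal N$ of $b^*$ such that, for $b\in\mathcal N$, the difference (3.2) is

- at most $\gamma/2$ when $|c-c^*|\le\delta$;
- at most $-\gamma'$ when $\delta\le|c-c^*|\le2\delta$.

*Step 2: soft walls.* Take smooth cutoffs with values in $[0,1]$. Let $\chi_1(c)$ be 1 for $|c-c^*|\le\delta$ and 0 for $|c-c^*|\ge2\delta$. Let $\chi_2(\rho)$ be 1 for $\rho\le1$ and 0 for $\rho\ge2$. Put $\chi=\chi_1\chi_2$, and call $\{|c-c^*|\le\delta,\ \rho\le1\}$ the core.

For $\phi=\phi^*$ or $\phi_b$, let $\langle\cdot\rangle_\phi$ have weight $e^{N\Theta}d\nu$, where
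$$
\Theta=\chi\phi-(1-\chi)M .
$$
The constant $M$ exceeds $C'+1$ and all values of $|\phi|$ on the ball of radius $2\delta$. Thus $\Theta\le\phi$ wherever $\chi>0$.

For $\phi=\phi^*$, the core has weight $(1-o(1))\mathcal Z^*$ and its complement has weight $o(\mathcal Z^*)$. So $\langle\cdot\rangle_{\phi^*}$ is asymptotic to the recall state in total variation.

For $\phi=\phi_b$, the complement of the core has weight at most
$$
(2e^{-\gamma'N}+e^{-\gamma N/2})\mathcal Z^*+e^{-MN}.
$$
The core has weight at least $e^{-o(N)}\mathcal Z^*$, because (3.2) vanishes at $c^*$, where the state concentrates. So $\langle\cdot\rangle_{\phi_b}$ gives exponentially small mass to the complement of the core, uniformly in $b\in\mathcal N$.

*Step 3: the moments are pinned.* Fix $k\in A$. Let $D_\sigma$ be $\sqrt N$ times the derivative in the order $k$ tensor of pattern 1, along the unit vector $(\sigma/\sqrt N)^{\otimes k}$. Then $D_\sigma c_k(\sigma')=R^k$, and $D_\sigma\rho$ is bounded. Therefore $D_\sigma\Theta(\sigma')$ is bounded, and it equals $R^k\partial_k\phi(c(\sigma'))$ for $\sigma'$ in the core.

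With $\psi=\chi_1/c_k$, Gaussian integration by parts gives
$$
\mathbb E\langle c_k\psi\rangle_\phi=\frac1N\mathbb E\langle\partial_k\psi\rangle_\phi+\mathbb E\big\langle\psi(\sigma)\,[D_\sigma\Theta(\sigma)-D_\sigma\Theta(\sigma')]\big\rangle_\phi .
$$
The left side tends to 1. For $\phi=\phi^*$ we have $c\to c^*$, and we obtain (3.1). For $\phi=\phi_b$ we obtain, uniformly in $b\in\mathcal N$,
$$
1=b_k\,\mathbb E\Big\langle1-R^k\,\frac{c_k(\sigma')}{c_k(\sigma)}\Big\rangle_{\phi_b}+o(1). \tag{3.3}
$$

The function $N^{-1}\mathbb E\log\int e^{N\Theta}d\nu$ has bounded first derivatives in $b$. Its second derivative in $b_k$ is $N/4$ times the expected thermal variance of $\chi(s_k-s_k^*)$. Average over a cube of side $N^{-1/2}$ around any $b\in\mathcal N$. This gives points $b_N\to b$ at which all these variances are $O(N^{-1/2})$.

On the core, $c_k$ has a fixed sign and is bounded away from zero. So the ratio in (3.3) tends to 1 in probability, and
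$$
\mathbb E\langle R^k\rangle_{\phi_{b_N}}\to1-1/b_k\qquad\text{for all }k\in A. \tag{3.4}
$$

*Step 4: positivity.* We use [8, Theorem 1 and the proof of Corollary 1]. For every $\varepsilon>0$ there is a random field $Y$ on the sphere, with $\mathbb E\sup|Y|=O(\sqrt N)$, that has the following property. For any probability measure on the sphere, two independent samples from its tilt by $e^Y$ have $R\le-\varepsilon$ with averaged probability at most $\varepsilon$.

Add an independent such $Y$ to $N\Theta$. For $\phi_b$ the complement of the core remains exponentially unlikely, so the proof of (3.4) is unchanged. Take a limit point of the overlap law, and then let $\varepsilon\to0$. We find that $(1-1/b_k)_{k\in A}\in\mathcal M_A$ for every $b\in\mathcal N$. Hence (3.1) is an interior point.

*Step 5: counting.* Let $P$ be a limit point of the overlap law of the state, with $r+1$ atoms in $(0,1]$. Suppose that $d\ge2r+2$. Some nonzero combination of the constant and $2r+2$ of the powers $q^k$, $k\in A$, has a double zero at each atom. By Descartes' rule this exhausts its positive zeros, counted with multiplicity. We may therefore take it nonnegative on $[0,1]$.

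Its integral against $P$ is zero, so it defines a hyperplane supporting $\mathcal M_A$ at the point (3.1). This contradicts Step 4. If one atom is 0 and $d\geq 2r+1$, the same argument works with $2r+1$ powers and no constant. ∎

For the model of [7], the theorem excludes a replica symmetric recall state with $mc\ne0$ when $w_4^2<u_4v_4$. The instability can also be seen in the zero temperature functional of [7]. At a stationary point, the $(m,c)$ block of its Hessian is $-2\,\mathrm{diag}(m,c)\,U\,\mathrm{diag}(m,c)$. This gives two negative directions, where stability allows one.

### 3.3 A consequence for the dynamics

The next statement uses the overlap concentration of Lipschitz algorithms, as in [17].

**Corollary 2.** *Let $\nu_N$ be nonrandom. Consider a recall state such that, for every $\varepsilon>0$, there is a map $y$ from the patterns and an independent standard Gaussian vector $\omega$ to the ball $|y|^2\le N$ with two properties:*

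1. *its Lipschitz constant is $o(\sqrt N)$;*
2. *given the patterns, it can be coupled to a sample $\sigma$ of the state so that $\limsup\mathbb E|y-\sigma|/\sqrt N\le\varepsilon$.*

*Then the state does not recall two weakly bound features.*

*Proof.* Take two copies of the coupling, independent given the patterns. By the Gaussian Poincaré inequality, $y\cdot y'/N$ has variance $o(1)$. It is asymptotically within $2\varepsilon$ of $R$ in $L^1$. So every limit point of the law of $R$ is a single atom. This atom is nonnegative, since $\langle R\rangle=|\langle\sigma\rangle|^2/N$. Now apply Theorem 1 with $r=0$. ∎

For example, let $p_k=O(N)$ and iterate $y\mapsto\Pi(y-\tau\nabla H(y)+\sqrt{2T\tau}\,\omega)$ from a Lipschitz cue. Here $\tau$ is fixed, $\Pi$ projects on the ball, and the noise is fresh at each step. On the event (2.2), the polynomial map $\nabla H$ is $O(1)$-Lipschitz on the ball, jointly in spins and patterns. After $n$ steps the Lipschitz constant is at most $C^n$, and Kirszbraun's theorem extends the map beyond that event. Equilibration in a state with two weakly bound features thus takes at least of order $\log N$ steps.

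## 4 The free energy for spherical spins

From now on $\nu_N$ is uniform on the sphere and $p_k/N\to\alpha_k\in(0,\infty)$.

### 4.1 The functional

Let $x(q)=P([0,q])$, where $P$ is a probability measure with compact support in $[0,1)$. As in [7], define
$$
I_k(q)=\int_q^1k\bar q^{\,k-1}x(\bar q)\,d\bar q,\qquad J_k(q)=T_k-I_k(q),\qquad T_k=T/g_k .
$$
We admit only those $x$ with $J_k(0)>0$ for all $k\in\mathcal K$. Put
$$
S[x]=\frac12\int_0^1\Big(\frac1{I_1(q)}-\frac1{1-q}\Big)dq,\qquad
\mathcal B[x]=S[x]+\sum_{k\in\mathcal K}\frac{\alpha_k}2\int_0^1\frac{kq^{k-1}dq}{J_k(q)},
$$
and, for $s\geq0$,
$$
\Phi(s)=\inf_x\Big\{\mathcal B[x]-\frac12\sum_ks_k\Big(\frac1{I_k(0)}-\frac1{T_k}\Big)\Big\},\qquad
\Psi(s)=\Phi(s)+\frac\beta4\,s\cdot Us. \tag{4.1}
$$
The function $\Psi$ is upper semicontinuous. Taking $P=\delta_q$ with $q\to1$ shows that it is $-\infty$ unless $\sum_k s_k/k\le1$.

For $t\ge0$ with finitely many nonzero entries, not necessarily in $\mathcal K$, let
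$$
F(t)=\inf_x\Big\{\mathcal B[x]+\frac12\sum_kt_kI_k(0)\Big\}. \tag{4.2}
$$
The first variation of this functional is $\frac12\int Z\,\delta x\,dq=-\frac12\int G\,d(\delta P)$, where $G(q)=\int_0^qZ$ and
$$
Z(q)=\sum_kkt_kq^{k-1}+\sum_{k\in\mathcal K}\alpha_kkq^{k-1}\int_0^q\frac{k\bar q^{\,k-1}d\bar q}{J_k^2(\bar q)}-\int_0^q\frac{d\bar q}{I_1^2(\bar q)}. \tag{4.3}
$$
The following is the analogue of Talagrand's criterion [18].

**Lemma 3.** *Problem (4.2) has a unique minimizer $x_t$. It is characterized by the property that $P$ is carried by the maximizers of $G$. It is weakly continuous in $t$, and $\partial F/\partial t_k=I_k(0)/2$.*

*Proof.* We have $S\ge0$ and $J_k(q)\le J_k(0)+q^k$. Hence
$$
\mathcal B[x]\ge\tfrac12\alpha_k\log\big(1+1/J_k(0)\big). \tag{4.4}
$$
For small $\delta$ there is therefore a minimizer among the measures on $[0,1-\delta]$. Its values $J_k(0)$ are bounded below, uniformly in $\delta$ and locally uniformly in $t$.

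The positive terms of (4.3) are then bounded, while the last integral is at least $q/(1-q)$. So $Z<0$ beyond a fixed point below 1. For small $\delta$, the first order condition thus says that $P$ is carried by the maximizers of $G$ on all of $[0,1)$.

The functional is strictly convex in $x$, so this condition is sufficient and the minimizer is unique. Compactness and uniqueness give continuity, and the envelope theorem gives the derivative. ∎

### 4.2 The free energy of recall

**Theorem 4.** *For spherical spins, positive loads and $T>0$, the following hold, with limits in probability.*

*(a) The weight $\int e^{-\beta H}d\nu_N$ of the set where $|c^1-c|<\delta$ and $|c^\mu|<\delta$ for all $\mu\ge2$ has exponential rate $\Psi(s)$, as $N\to\infty$ and then $\delta\to0$.*

*(b) The free energy per spin tends to $-T\max\Psi$. Suppose that all $U_{kl}>0$ and that $\Psi$ has a unique maximizer $s^*\ne0$. Then $\mathbb G$ concentrates on configurations where one pattern has $s^\mu$ near $s^*$ and all others have $c^\mu$ near 0.*

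*(c) Every strict local maximum $s^*$ of $\Psi$ gives a recall state, for each choice of signs $c_k^*=\pm\sqrt{s_k^*}$. After a suitable independent perturbation of $H$ of size $o(N)$, its overlap distribution converges to $x_t$, with $t_k=\beta^2s_k^*(g+Us^*)_k^2$.*

We call this $x_t$ the Parisi distribution of the state.

*Proof. Finitely many patterns.* Fix a finite set $\mathcal S$ of patterns. Keep only the quadratic terms of the other patterns, and give those in $\mathcal S$ the weights $e^{Nh^\mu\cdot c^\mu}$. By Appendix A, the partition sum has exponential rate $F(t)$ with $t_k=\sum_\mu(h_k^\mu)^2$. As a function of $h$, this limit is convex, and it is differentiable by Lemma 3.

By the Gärtner–Ellis theorem, the vector $(c^\mu)_{\mu\in\mathcal S}$ then has large deviation exponent
$$
\inf_h\Big\{F(t)-\sum_\mu h^\mu\cdot c^\mu\Big\}=\inf_x\Big\{\mathcal B[x]-\sum_k\frac{s_k}{2I_k(0)}\Big\},\qquad s=\sum_{\mu\in\mathcal S}s^\mu . \tag{4.5}
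$$
Restoring the energy of the patterns in $\mathcal S$ gives the exponent
$$
\Phi\Big(\sum_{\mu\in\mathcal S}s^\mu\Big)+\frac\beta4\sum_{\mu\in\mathcal S}s^\mu\cdot Us^\mu . \tag{4.6}
$$
To any fixed accuracy, the upper bound on a compact set uses finitely many $h$. It therefore fails with exponentially small probability, and it holds for all $\mathcal S$ of bounded size at once.

*The remaining patterns.* Given $\sigma$ and $\eta>0$, let $\mathcal S$ consist of pattern 1 and all patterns with $|c^\mu|>\eta$. By (2.2) it has at most $1+C/\eta^2$ elements, and the omitted quartic terms total $O(\eta^2N)$. So (4.6) gives upper bounds in the full model, up to $O(\eta^2)$.

For lower bounds, drop the quartic terms of the patterns $\mu\geq2$ and condition on $c^1$ lying in an open set. The averaged law of $(c_k^\mu)_{2\le\mu\le p_k}$ is then rotation invariant, and its norm is bounded by (2.2). Hence $\max_{\mu\ge2}|c^\mu|\to0$. This gives the lower bound in (a).

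*Part (b).* The exponent (4.6) is at most
$$
\Psi\Big(\sum_\mu s^\mu\Big)-\frac\beta4\,\min_{k,l}U_{kl}\sum_{\mu\ne\mu'}|c^\mu|^2|c^{\mu'}|^2 .
$$
Together with the lower bound, this proves both assertions.

*Part (a).* We claim that $\Phi(s+s')\le\Phi(s)-\gamma_0\sum_ks'_k$ for some $\gamma_0>0$ and all $s,s'\geq0$. Since $\Phi$ is nonincreasing, we may assume that $\Phi(s)$ is finite, so $s$ lies in a bounded set. Let $x$ be nearly optimal at $s$.

If $J_k(0)\le T_k/2$, then all $I_j(0)\ge I_1(0)\ge I_k(0)/k$ are bounded below. In that case $\mathcal B[x]\le\Phi(0)+C$, and (4.4) bounds $J_k(0)$ from below. So in every case $1/I_k(0)-1/T_k$ is bounded below. Using the same $x$ at $s+s'$ proves the claim.

If $|c^\mu|\le2\delta$ for $\mu\ge2$ and $\delta$ is small, (4.6) is therefore at most
$$
\Psi(s^1)-\frac{\gamma_0}2\sum_{\mu\in\mathcal S,\ \mu\ge2}|c^\mu|^2 . \tag{4.7}
$$
This gives the upper bound in (a).

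*Part (c).* By (4.7) and the lower bound, the function
$$
\rho=\delta^{-1}\max\Big(|c^1-c^*|,\ \max_{\mu\ge2}|c^\mu|\Big)
$$
defines a recall state for small $\delta$.

Next we record a stationarity condition. For one pattern, (4.5) is concave in $c$. At a local maximum of its sum with $\beta V$, it has the supergradient $-h$, where $h=\beta\nabla V(c)$. This $h$ therefore attains the infimum in (4.5), which means that
$$
c_k=h_kI_k(0),\qquad x=x_t,\qquad t_k=h_k^2. \tag{4.8}
$$

Now add $N\varepsilon\sum_{j\le n}c_j^0$ to $-\beta H$, where the $c_j^0$ are new independent features of orders $1,\dots,n$. This term is $O(\varepsilon N)$, so for small $\varepsilon$ the state stays in an arbitrarily small neighborhood of its old feature values. The analysis above applies to $(c^1,c^0)$, which concentrates near the maximizers of its exponent.

At each such maximizer, the argument for (4.8) gives $c_j^0=\varepsilon I_j(0)$, evaluated at some $x_{t'}$ with $t'\to t$ as $\varepsilon\to0$. Integration by parts gives $\mathbb E\langle c_j^0\rangle=\varepsilon(1-\mathbb E\langle R^j\rangle)$. Since $I_j(0)=1-\int q^jdP$, the first $n$ moments of $R$ approach those of $x_t$. A diagonal choice $n_N\to\infty$, $\varepsilon_N\to0$ completes the proof. ∎

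We note one more consequence of (4.5). Both of its sides are the joint infimum over $h$ and $x$, and the expression on the left is convex in $h$. Hence
$$
x\text{ attains the infimum in }\Phi(s)\iff x=x_t\text{ for }t_k=s_k/I_k^2(0). \tag{4.9}
$$

## 5 Phases of the spherical model

### 5.1 The overlap distribution for pair structure

Let $\mathcal K=\{1,2\}$ and $(\alpha_1,\alpha_2)=(\alpha,\alpha_c)$. At most four types of solution occur: replica symmetry, one step, continuous RSB, and continuous RSB followed by one step. This is the list that Crisanti and Leuzzi found for the $2+p$ spin glass [13]. Here the effective interaction depends on the unknown $x$, so a different argument is needed.

**Theorem 5.** *For all $t_1,t_2\ge0$, the support of $x_t$ consists of an interval $[q_0,q_1]$, possibly a single point, and at most one further point above it. If $t_1=0$, then $q_0=0$. On $[q_0,q_1)$ the equation of [7] holds:*
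$$
x(q)=\frac{6\alpha_cq\,J_2^{-2}}{I_1^{-3}+\alpha J_1^{-3}+8\alpha_cq^3J_2^{-3}}. \tag{5.1}
$$
*The further point is absent if $\kappa=J_2(0)/I_1(0)$ satisfies*
$$
\kappa^3>2\alpha_c(9\kappa+17). \tag{5.2}
$$

*Proof.* Write $I,J,K$ for $I_1,J_1,J_2$, so that $I'=-x$, $J'=x$ and $K'=2qx$. Where $q$ and $x$ are positive, set
$$
y=\frac{3K}{xq^2}-4,\qquad Q=I^{-3}+\alpha J^{-3},\qquad M=\frac{I^{-4}-\alpha J^{-4}}Q .
$$
Differentiating (4.3) twice gives, almost everywhere,
$$
Z''=-2x\Big(Q-\frac{2\alpha_cq^3y}{K^3}\Big). \tag{5.3}
$$
Thus $Z''<0$ where $y\le0$. Where $y>0$, define
$$
\Lambda=\log\frac{QK^3}{2\alpha_cq^3y},\qquad D=KM+\frac q9\Big(16-y+\frac8y\Big).
$$
There $Z''$ has the sign of $-\Lambda$.

*The function $D$ increases.* Suppose first that $x$ is smooth and nondecreasing. Then
$$
y'=-\frac{2(y+1)}q-(y+4)\frac{x'}x .
$$
So $q^2(y+1)$ is nonincreasing, and $y>0$ at one point implies $y>0$ at earlier points. Using $Q'=3xMQ$, we find
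$$
\Lambda'\ge3xD/K,\qquad\text{with equality where }x'=0. \tag{5.4}
$$
By Cauchy–Schwarz,
$$
M'=x\Big[\frac{4(I^{-5}+\alpha J^{-5})}Q-3M^2\Big]\ge xM^2 .
$$
Consequently
$$
(KM)'\ge x(2qM+KM^2)\ge-\frac{xq^2}K=-\frac3{y+4}\geq-\frac34 .
$$
The second term of $D$ has derivative at least
$$
\frac19\Big[16-y+\frac8y+2(y+1)\Big(1+\frac8{y^2}\Big)\Big]\ge2 .
$$
Hence
$$
D'\ge1. \tag{5.5}
$$
For general nondecreasing $x$, approximate it by smooth nondecreasing functions. The integrated forms of (5.4) and (5.5) then hold between any two continuity points with $x>0$, provided that $y>0$ at the later one.

*Gaps.* Every support point maximizes $G$, so $Z=0$ and $Z'\le0$ there. This is also true at $q=0$, because $Z(0)=t_1\ge0$.

Let $(a,b)$ be a gap between two support points. On it $x$ is a positive constant. By (5.4) and (5.5), $Z''$ cannot vanish identically there. Since $Z(a)=Z(b)=0$, the function $Z'$ is positive somewhere in the gap. As $Z'(a),Z'(b)\le0$, the function $Z''$ takes a positive value and later a negative one.

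So there is $\hat q\in(a,b)$ with $\Lambda(\hat q)=0$ and $\Lambda>0$ just to its right. The equality case of (5.4) gives $D(\hat q)\ge0$. By (5.5) and (5.4), both $D$ and $\Lambda$ stay positive beyond $\hat q$ for as long as $y>0$. Hence $Z''<0$ almost everywhere on $(\hat q,1)$.

Together with $Z(b)=0$ and $Z'(b)\le0$, this gives $Z<0$ on $(b,1)$. So every gap ends at the last point of the support. This proves the first assertion. On the interval we have $Z''=0$, which is (5.1).

If $q_0>0$, then on $[0,q_0]$ the function $Z$ is $t_1+2\alpha_cq^3/K^2(0)$ plus a linear term. The inequality $q_0Z'(q_0)\le Z(q_0)$ gives $t_1\ge4\alpha_cq_0^3/K^2(0)>0$.

Finally, suppose that there is a gap, and put $\hat\kappa=K/I$ at $\hat q$. Then $\hat\kappa\ge\kappa$. At $\hat q$, the equation $\Lambda=0$ gives $\hat\kappa^3\le2\alpha_c\hat qy$. The inequalities $D\ge0$ and $M\le1/I$ give $\hat q(y-16-8/y)\le9\hat\kappa$. Treating $y\geq8$ and $y<8$ separately, we get $\hat qy\le9\hat\kappa+17$. Since $\kappa^3/(9\kappa+17)$ is increasing, (5.2) fails. ∎

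This confirms the spin glass of [7] in an explicit range. From $I_2\le2I_1<2T_1$ we get $\kappa>u_2/v_2-2$. Suppose that this lower bound is positive and satisfies (5.2). Then the state $m=c=0$ has support $[0,q_1]$ at all temperatures.

If $q_1>0$, then $Z'(0)=0$ gives $T_1=(1+\sqrt\alpha)I_1(0)<1+\sqrt\alpha$. If $q_1=0$, then $Z'(0)\le0$ gives $T_1\ge1+\sqrt\alpha$. So in this range the state has continuous RSB exactly for $T<u_2(1+\sqrt\alpha)$.

### 5.2 The phase rule is sharp

**Theorem 6.** *For every $r\ge0$ there is a spherical network with $2r+1$ orders, a common positive load, and a positive definite $U$ with positive entries, for which the following holds at $T=1$. The function $\Psi$ has a unique maximizer. The corresponding states recall all $2r+1$ features, and their Parisi distribution has exactly $r+1$ atoms.*

*Proof.* Take the orders and the measure $P$ of Appendix B, with $n=r+1$. Put $a_k=1/I_k(0)$, and for small $\varepsilon$ choose
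$$
g_k=a_k-\varepsilon,\qquad\alpha_k=\varepsilon^4 .
$$
Then $J_k(0)$ is of order $\varepsilon$, so the load changes $G$ by $O(\varepsilon^2)$ in $C^2$. By Appendix B, a small change of $t$ keeps all $t_k>0$ and makes the atoms of $P$ the maximizers of $G$ again. By Lemma 3, $P$ is then the minimizer $x_t$.

Set $s_k^*=t_k/a_k^2$ and
$$
U_{kl}=\frac\varepsilon2\Big(\frac{\delta_{kl}}{s_k^*}+\frac1{\sum_js_j^*}\Big).
$$
Then $g+Us^*=a$, so $t$ is the vector of Theorem 4(c). By (4.9), $P$ attains the infimum in $\Phi(s^*)$. It remains to show that $s^*$ is the only maximizer of $\Psi$.

Consider the map from the $2r+1$ positions and weights of the atoms to $(I_k(0))_k$. Its Jacobian is invertible. Otherwise a nonzero combination of the powers $q^k$ would have equal values and zero derivatives at all atoms, which Descartes' rule forbids. So there is a smooth family $P_z$ with $P_0=P$ and $1/I_k(0)=a_k+z_k$, for $z$ in a ball that does not depend on $\varepsilon$.

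Let $B(z)=2\mathcal B[P_z]$. Where all $z_k\ge-3\varepsilon/4$, we have $1/J_k=O(1/\varepsilon)$. The second derivatives of $B$ there are $O(1+\varepsilon^4/\varepsilon^3)=O(1)$. Stationarity in (4.2) gives $\nabla B(0)=s^*$.

Using $P_z$ as a trial measure in (4.1), we get
$$
2\Psi(s)\le2\Psi(s^*)+\tfrac12(s-s^*)\cdot U(s-s^*)-z\cdot(s-s^*)+C|z|^2 .
$$
Take $z=\frac34U(s-s^*)$. This is allowed, because $Us\ge0$ and $\Psi$ is finite only on a bounded set. The result is
$$
2\Psi(s)\le2\Psi(s^*)-\big(\tfrac14-O(\varepsilon)\big)\,(s-s^*)\cdot U(s-s^*),
$$
which proves the claim for small $\varepsilon$. ∎

### 5.3 A pattern recalled together with its correlation

**Theorem 7.** *Consider the spherical model of [7] with $\alpha_c=\alpha>0$ and $T=1$.*

*(a) There are parameters with $0<w_4<\sqrt{u_4v_4}$ for which $\Psi$ has a unique maximizer, both $m$ and $c$ are nonzero there, and the support of the Parisi distribution is an interval of positive length.*

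*(b) There are parameters with $w_4/\sqrt{u_4v_4}>1$ arbitrarily close to 1 for which $\Psi$ has a unique maximizer, both $m$ and $c$ are nonzero there, and the Parisi distribution is a single atom.*

Part (b) shows that the binding threshold in Theorem 1 cannot be raised.

*Proof.* We first tune the model to the threshold. Let $a=(2,\frac43)$ and $a'=(4,\frac{16}9)$ be the value and the derivative at $q=\frac12$ of the convex functions $1/(1-q^k)$, $k=1,2$. Choose
$$
g=a-\varepsilon a',\qquad\alpha=\varepsilon^4 .
$$
Put $B(z)=2\mathcal B[\delta_{1/2+z}]$ and $\ell^*=B'(0)=2+O(\varepsilon^2)$. Take $U_{kl}=\varepsilon a'_ka'_l/\ell^*$, which has rank one.

As before, $B''=O(1)$ for small $z\ge-3\varepsilon/4$. Let $\ell=a'\cdot s$ and $z=3\varepsilon(\ell-\ell^*)/(4\ell^*)$. The trial measure $\delta_{1/2+z}$ gives
$$
2\Psi(s)\le B(z)-(z+\varepsilon)\ell+\frac{\varepsilon\ell^2}{2\ell^*}\le B(0)-\frac{\varepsilon\ell^*}2-\Big(\frac{\varepsilon}{4\ell^*}-O(\varepsilon^2)\Big)(\ell-\ell^*)^2 .
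$$
By (4.9), the value $B(0)-\varepsilon\ell^*/2$ is attained exactly on the compact set
$$
L=\{s\ge0:\ \ell=\ell^*,\ \delta_{1/2}\text{ minimizes (4.2) for }t_k=a_k^2s_k\}.
$$

On the segment $\ell=\ell^*$ we have $t_1+t_2=\ell^*$. For $P=\delta_{1/2}$ this gives $Z(\frac12)=0$ and
$$
Z'\le2t_2-4+O(\varepsilon^2)=-2t_1+O(\varepsilon^2). \tag{5.6}
$$
So $L$ contains the midpoint of the segment, and $L$ is the set of maximizers of $\Psi$. By Theorem 5, it does not contain the endpoint with $s_1=0$.

(a) Increase $v_4$ slightly. This makes $U$ positive definite and adds a small multiple of $s_2^2$ to $\Psi$. As the increase tends to zero, all maximizers converge to the point of $L$ with the largest $s_2$. Both coordinates of that point are positive.

The function $\max\Psi$ is convex in $(u_4,v_4)$, and every maximizer gives a subgradient $(s_1^2,s_2^2)/4$. So an arbitrarily small further change of $(u_4,v_4)$ makes the maximizer unique.

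Apply Theorem 1 to the state of Theorem 4(c), with the perturbation absorbed in $\nu_N$. It shows that the Parisi distribution is not a single atom. By (4.8), $1/I_2(0)-g_2=(Us)_2$ is of order $\varepsilon$. Hence $\kappa$ is at least of order $\varepsilon$, and (5.2) holds because $\alpha_c=\varepsilon^4$. The support is therefore an interval of positive length.

(b) Increase $w_4$ slightly instead, and arrange uniqueness in the same way. The maximizer is now close to the point of $L$ with the largest $s_1s_2$, which is the midpoint. There (5.6) gives $Z'\le-1$. By the continuity in Lemma 3, $Z'<0$ also for nearby $t$. Thus $G$ has a single maximizer. ∎

## 6 Discussion and outlook

In a replica symmetric state, the responses of all Gaussian features are determined by one number $q$. Weakly bound features compete through this one parameter, and only one of them survives. Each step of RSB supplies two more parameters, and with them room for two more features. A network that is to recall a pattern together with its structure must therefore either bind them strongly or operate in a glassy state.

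The rule concerns wells that depend regularly on the pattern. It says nothing about the individual pure states inside a glassy well. Sharpness was shown for spherical spins and specially chosen orders, and it remains open for Ising spins. The phase boundaries follow from (4.1), but we have not found them in closed form. We also expect the true equilibration time for joint recall to be much longer than the logarithmic bound of section 3.3.

## Appendix A: Integrating out the hidden units

**Lemma A.** *Let $X$ be a centered Gaussian field, independent of the patterns, with covariance $N\sum_kt_kR^k$. For spherical spins,*
$$
\frac1N\log\int\exp\Big[X+N\sum_{\mu,k}\frac{(c_k^\mu)^2}{2T_k}\Big]d\nu_N\to F(t),
$$
*and every fixed deviation has exponentially small probability.*

We use [9, Theorem 1.1] and [10, Theorem 2.3] in the following form. Consider a product of spheres of dimensions asymptotic to $n_aN$, with the uniform measure. Let a centered Gaussian field on it have covariance $N\zeta$, where $\zeta$ is a polynomial in the normalized overlaps, with nonnegative coefficients and no constant term. Then $N^{-1}$ times the expected logarithm of its partition sum tends to
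$$
\inf_\pi\Big\{\frac12\Big(\zeta(1,\dots,1)-\int\zeta\,d\pi\Big)+\sum_an_aS[\pi_a]\Big\}. \tag{A.1}
$$
Here $\pi$ is a probability measure with marginals $\pi_a$, whose support is a totally ordered compact subset of $\prod_a[0,1)$. By continuity, finite supports suffice.

*Proof.* For each $k$, the factor $\exp[N\sum_\mu(c_k^\mu)^2/2T_k]$ is the average of $\exp[\sqrt N\sum_\mu\tau_\mu c_k^\mu]$ over independent centered Gaussians $\tau_\mu$ of variance $1/T_k$. The variable $\theta_k=|\tau|^2/p_k$ has large deviation rate $\frac12\alpha_k(T_k\theta_k-1-\log T_k\theta_k)$ at speed $N$.

At fixed $\theta$, formula (A.1) applies with
$$
\zeta=\sum_kt_kq^k+\sum_k\alpha_k\theta_kr_kq^k,
$$
where $r_k$ is the normalized overlap of hidden layer $k$. By (2.2), the logarithm of the partition sum divided by $N$ is Lipschitz in the $\sqrt{\theta_k}$. So we may restrict $\theta$ to a bounded set and use Gaussian concentration on a finite net. Laplace's method then gives the supremum over $\theta$, with exponentially small error probability.

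Fix one layer and drop the index on $\theta$. Put $f=q^k$ and $y=\theta r_k$. The layer contributes $\frac12\alpha_k\mathcal L$, where
$$
\mathcal L=\theta-\int yf\,d\pi+2S[\pi_k]-T_k\theta+1+\log T_k\theta .
$$
We claim that, for a fixed distribution of $q$,
$$
\inf\mathcal L=\min_{\lambda>I_k(0)}\mathcal L_0(\lambda),\qquad
\mathcal L_0(\lambda)=\int_0^1\frac{df}{\lambda-I_k}+(\lambda-T_k)\theta-\log\frac\lambda{T_k}. \tag{A.2}
$$

Join $(0,0)$, the atoms $(f_j,y_j)$ for $j=1,\dots,n$, and $(1,\theta)$ by straight segments. On this path let $x$ be the mass already passed. It equals $x_j$ after atom $j$, and $x_n=1$. Let $\Delta$ be the integral of $x\,dy$ over the rest of the path. The integral of $x\,df$ over the rest of the path is $I_k$.

Choose $\lambda=I_k(0)+1/\Delta(0)$, and put $J=\lambda-I_k$ and $u=\Delta J$. Then $u=1$ up to the first atom. With subscripts denoting values at the atoms,
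$$
\theta-\int yf\,d\pi=\int x\,d(yf)=\lambda\theta+\int(\Delta\,df-J\,dy),\qquad
2S[\pi_k]=\int_0^{y_n}\frac{dy}\Delta+\log\frac{\Delta_n}\theta .
$$
Moreover $du=x(\Delta\,df-J\,dy)$. Let $E(u)=u-1-\log u\ge0$. Between two atoms,
$$
\Delta\,df-J\,dy+\frac{dy}\Delta-\frac{df}J=\frac{dE(u)}x ,
$$
and before the first atom the left side vanishes. After the last atom, $\Delta\,df-J\,dy$ integrates to $-u_n$, and $df/J$ integrates to $\log(\lambda/J_n)$. Summation by parts now gives
$$
\mathcal L=\mathcal L_0(\lambda)+\sum_{j=2}^n\Big(\frac1{x_{j-1}}-\frac1{x_j}\Big)E(u_j)\ \ge\ \mathcal L_0(\lambda).
$$

Conversely, $\mathcal L_0$ diverges at both ends of its domain. At its minimum, $\theta=1/\lambda+\int_0^1df/J^2$. The choice $y_j=\int_0^{f_j}df/J^2$ then gives $u_j=1$ for all $j$, so equality holds. This proves (A.2), and the choice can be made for all layers at once.

The limit is therefore
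$$
\sup_{\theta>0}\inf_\lambda\Big\{\Gamma(\lambda)+\frac12\sum_k\alpha_k\theta_k(\lambda_k-T_k)\Big\}.
$$
Here $\Gamma(\lambda)$ is (4.2) with each $T_k$ replaced by $\lambda_k$, minus $\frac12\sum_k\alpha_k\log(\lambda_k/T_k)$. The underlying functional is jointly convex in $(x,\lambda)$, so $\Gamma$ is convex. It is also finite and strictly decreasing in each $\lambda_k>0$.

Taking $\lambda_k=T_k$ bounds the limit above by $F(t)$. Choosing $(-\alpha_k\theta_k/2)_k$ to be a subgradient of $\Gamma$ at that point gives equality. ∎

## Appendix B: Distributions with a prescribed number of steps

Let $G^0$ be the function $G$ of section 4.1 without the load terms:
$$
G^0(q)=\sum_kt_kq^k-\int_0^q\frac{(q-\bar q)\,d\bar q}{I_1^2(\bar q)} .
$$

**Lemma B.** *For every $n\ge1$ there are $2n-1$ orders, coefficients $t_k>0$, and a measure $P$ with $n$ atoms in $(0,1)$, such that the maximizers of $G^0$ are exactly these atoms and $(G^0)''<0$ at each of them.*

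By Descartes' rule, a constant and $2n-1$ powers uniquely interpolate any values and first derivatives at $n$ positive points. Suppose that a function that is small in $C^2[0,1)$ is added to $G^0$. A small change of $t$ then restores equal values and zero derivatives at the $n$ points. They remain the only maximizers, since they are nondegenerate and $G^0\to-\infty$ as $q\to1$.

*Proof.* For $n=1$ take the order 1, with $P=\delta_{1/2}$ and $t_1=2$.

Suppose the lemma holds for $n$, and subtract a constant so that $\max G^0=0$. Above the last atom, $(G^0)''=-(1-q)^{-2}+w(q)$ for a polynomial $w$. Choose $\bar q$ above the last atom and so close to 1 that:

- $G^0(\bar q)<0$ and $(G^0)'(\bar q)<0$;
- on $[\bar q,1)$ the function $(1-q)^{-2}-w$ is positive and strictly log-convex, also after small changes of the coefficients of $w$.

For large $p$, let $\pi_p$ be $q^p+q^{p+1}$ minus its interpolant at the atoms. The coefficients of the interpolant are exponentially small in $p$. Let $\tau>0$ be the largest number for which $\hat G=G^0+\tau\pi_p$ is nonpositive on $[\bar q,1)$. Then $\hat G$ reaches 0 in that interval.

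Testing $q=1-1/p$ gives $\tau=O(\log p)$. So $\tau\pi_p\to0$ in $C^2[0,\bar q]$. For large $p$ all coefficients are therefore positive, the old atoms are the only maximizers in $[0,\bar q]$ and remain nondegenerate, and $\hat G'(\bar q)<0$.

On $[\bar q,1)$, the function $\hat G''$ is the log-concave function $\tau(q^p+q^{p+1})''$ minus a strictly log-convex one. Its signs therefore follow the pattern $-,+,-$. Since $\hat G'(\bar q)<0$, there is exactly one local maximum in this interval, and it is nondegenerate.

We now have $n+1$ nondegenerate maximizers and $2n+1$ positive coefficients. Move a small amount of the mass of $P$ to the new maximizer. This changes $\hat G$ only slightly in $C^2[0,1)$, because $I_1=1-q$ above that point in both cases. Interpolation at the $n+1$ points completes the induction. ∎
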